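# Short Cycles as Instruments under Treatment Dependent Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment rewires an interference network, existing unbiased estimators of the global treatment effect need information from outside the experiment, such as a superset of neighbours or a set of conserved edges. We ask when the realized network can supply its own instruments. We study one Bernoulli($p$) experiment on $n$ units with bounded linear additive outcomes, edge-specific effects, and edges that depend only on the treatment of their source. Suppose that each edge $j\to i$ of the fully treated network has a *detour*: another path from $i$ into $j$, with at most $w$ intermediate units. We construct an unbiased estimator from the realized data alone. For fixed $p$ and degrees bounded by a sufficiently large power of $\log n$, we also determine the minimax exponent. If $p^w\log n\to\infty$, the minimax mean squared error is $n^{-(1+o(1))\alpha}$ with $\alpha=\min\{1,p^w/(1-p^w)\}$. Otherwise no estimator is uniformly consistent. The main tool is a representation theorem for families of sets of size at most $w$, which reduces arbitrarily overlapping detours to disjoint ones.

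## 1 INTRODUCTION

An intervention can change who influences whom. Access to a savings account changes informal financial ties [Comola and Prina, 2021], and a promoted account on a platform gains and loses followers. The network recorded after such an experiment is an outcome of the experiment. Estimators that treat it as fixed are biased for the global average treatment effect (GATE).

Shankar et al. [2025] remove this bias with instruments built from neighbours' treatments. Their overcomplete estimator needs a known superset of every neighbourhood. Their undercomplete estimator needs known edges that survive every assignment, and it needs all neighbours of a unit to have the same effect. Both sets describe counterfactual networks, and the analyst must supply them.

This suggests a question: *can the realized network, although endogenous, produce the instruments by itself?* The answer depends on its short cycles. The difficulty with an untreated unit $j$ is that we cannot see whom it would have influenced. But $j$ still receives edges from treated units. If those edges place $j$ close to $i$, then the treatment of $j$ can be used as an instrument for $i$, because we found $j$ without looking at its treatment.

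**Contribution.** We work with Bernoulli designs, bounded linear additive outcomes and source dependent edges.

1. We give an estimator that is unbiased whenever every edge has a detour with at most $w$ intermediate units. It uses no superset, conserved edges, baseline measurement or anonymity assumption. The number of edges that lack a detour can be estimated from the same data (Proposition 5.2).
2. We prove that the probability of seeing no detour is a mixture of the corresponding probabilities for disjoint detours of full length, however the detours overlap (Theorem 5.1). This gives explicit risk bounds (Theorem 5.4).
3. We prove a lower bound over all estimators, for degree bounds that are at least a certain power of $\log n$ (Theorem 6.1). The exponents match if the degree bound is also $\exp(o(\log n/\log\log n))$. In that range, the rate $n^{-1+o(1)}$ is attainable exactly when $p^w\ge 1/2$. Uniform consistency is possible exactly when $\log\log n/\log(1/p)-w\to\infty$ (Theorem 4.2).

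## 2 RELATED WORK

**Treatment Dependent Networks.** The closest works are Shankar et al. [2025] and Wang et al. [2024], and we use their model of source dependent edges. Wang et al. obtain unbiased, asymptotically normal estimates from a known anchor subgraph. Gao [2024] lets an edge depend on the treatments of both endpoints, which we do not, and builds instruments from the pre-treatment network. Table 1 compares the requirements.

Table 1: What each method needs.

| Method | Network information beyond the realized network | Spillover coefficients |
|---|---|---|
| Shankar et al. [2025], overcomplete | neighbourhood supersets | one per edge |
| Shankar et al. [2025], undercomplete | conserved edges | one per unit |
| Wang et al. [2024] | anchor subgraph | one per unit, with known edge weights |
| Gao [2024] | pre-treatment network | shared by all units |
| This paper | none, but edges must have detours | one per edge |

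For a fixed known network, our starting point is the linear estimator of Sussman and Airoldi [2017] and Cortez-Rodriguez et al. [2023]. Yu et al. [2022] dispense with the network by using baseline outcomes. Kandiros et al. [2026] develop minimax theory for a given fixed network.

**Instruments from Network Structure.** Bramoullé et al. [2009] identify peer effects through intransitive triads in an exogenous network. Jochmans [2023] handles self-selected peers with instruments built from the network with a unit's own links left out. Our instruments use a related leave-out idea, applied to the source of a spillover. Edges without a short alternative path are the *local bridges* of Granovetter [1973]; our detours are a directed version of his alternative paths.

**Estimating the Unseen.** Deciding from a sample whether a family of *disjoint* detours is empty is a form of the distinct elements problem and of lossy population recovery. At sampling rate $\pi$, these have squared error exponent $\min\{1,\pi/(1-\pi)\}$ [Polyanskiy et al., 2017, Polyanskiy and Wu, 2019]; see also De et al. [2017]. We take three ideas from this literature:

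- alternating unbiased weights [Good and Toulmin, 1956];
- their smoothed truncation [Orlitsky et al., 2016];
- least favourable priors obtained from bounded analytic functions [Polyanskiy et al., 2017].

Those results concern independently sampled items, whereas detours share units in an arbitrary and unknown way. Theorem 5.1 shows that this sharing does not worsen the exponent. The closest result we know is that of Friedgut et al. [2015], who prove that $F_H(t)/t^w$ is decreasing, in the notation of Section 5.1. That statement follows from ours.

## 3 NOTATION

There are $n$ units. The treatments $Z_1,\dots,Z_n$ are independent Bernoulli($p$) variables, with $p\in(0,1)$ fixed. Write $q=1-p$, $\kappa=\min\{p,q\}$, $T=\{j:Z_j=1\}$ and
$$V_j=\frac{Z_j}{p}-\frac{1-Z_j}{q}.$$
For $i\ne j$, the potential edge $A_{ij}(z)\in\{0,1\}$ indicates an edge from $j$ to $i$ under the assignment $z$. Potential edges and outcomes are fixed and unknown. The analyst observes $Z$, the outcomes $Y_i=Y_i(Z)$, and the network $A(Z)$.

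**Source Dependent Edges**
$$A_{ij}(z)=A_{ij}(z_j).\tag{A1}$$

**Bounded Linear Additive Interference**
$$Y_i(z)=b_i+c_{ii}z_i+\sum_{j\ne i}c_{ij}A_{ij}(z_j)z_j,\qquad |Y_i(z)|\le1\ \text{ for all } z.\tag{A2}$$

Let $G$ be the fully treated network, so that $j\to i$ in $G$ when $A_{ij}(1)=1$. The experiment reveals the out-edges in $G$ of all treated units. The edges $A_{ij}(0)$ are unrestricted and may be unrelated to $G$. Two units are *adjacent* if $G$ has an edge between them in either direction.

**Degree Bound**
$$\text{Each unit is adjacent to at most }\Delta\text{ units, where }\Delta\ge2.\tag{A3}$$

The GATE is
$$\tau=\frac1n\sum_i\big(Y_i(\vec1)-Y_i(\vec0)\big)=\frac1n\sum_i\Big(c_{ii}+\sum_{j:\,j\to i}c_{ij}\Big).$$
The range of $Y_i(\cdot)$ has length at most $2$, so $|c_{ii}|+\sum_{j:j\to i}|c_{ij}|\le2$. All logarithms are natural.

## 4 CHALLENGE AND FORMULATION

Given a fixed set $\mathcal M_i$ containing $i$ and its in-neighbours in $G$, the overcomplete estimator $\frac1n\sum_iY_i\sum_{j\in\mathcal M_i}V_j$ is unbiased. The realized neighbourhood cannot play the role of $\mathcal M_i$. Suppose that the edge $j\to i$ appears only when $j$ is treated and that $Y_i\equiv b$. Then $V_j$ is included only when it equals $1/p$, and its term has mean $b$, although there is no effect.

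Now add a unit $k$ with $k\to i$ and $k\to j$. When $k$ is treated we see that $i$ and $j$ are close, whatever the value of $Z_j$. The term $Y_i(Z_k/p)V_j$ has mean $c_{ij}A_{ij}(1)$, as it should. The following definition generalizes this example.

**Definition 4.1.** For $i\neq j$ and an integer $w\ge0$, a *$w$-detour from $i$ to $j$* is a sequence of distinct units
$$i=v_0,\ v_1,\ \dots,\ v_k,\ v_{k+1}=j,\qquad 0\le k\le w,$$
in which consecutive units are adjacent and $v_k\to j$. Its *interior* is $\{v_1,\dots,v_k\}$. We write $H_{ij}$ for the family of interiors of all such detours.

**Short Detours**
$$H_{ij}\text{ is nonempty for every edge } j\to i\text{ of }G.\tag{A4}$$

With $w=0$, (A4) says that $G$ is reciprocal. It holds with $w=1$ if the endpoints of each edge have a common in-neighbour. It holds for general $w$ if each edge lies on a directed cycle of length at most $w+2$.

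Let $R_n(w,\Delta)=\inf_{\hat\tau}\sup\mathbb E(\hat\tau-\tau)^2$. The supremum is over populations satisfying (A1)–(A4). The infimum is over all functions of $(Z,Y,A(Z))$, which may use $p$, $w$ and $\Delta$. Put
$$\pi=p^w,\qquad \alpha=\min\Big\{1,\frac{\pi}{1-\pi}\Big\},\qquad C_p=7+\frac{\log\kappa}{\log p},$$
with $\alpha=1$ when $w=0$.

**Theorem 4.2.** *Fix $p$. Let $w$ and $\Delta$ depend on $n$, with $\Delta\ge(\log n)^{C_p}$ and $\log\Delta=o(\log n/\log\log n)$.*

*(a) If $p^w\log n\to\infty$, then $R_n(w,\Delta)=n^{-(1+o(1))\alpha}\to0$.*

*(b) If $p^w\log n$ is bounded, then $\liminf_n R_n(w,\Delta)>0$.*

*In particular, $R_n(w,\Delta)\to0$ if and only if $p^w\log n\to\infty$.*

For example, when $p=1/2$ the exponent is $1$ for reciprocal networks and for $w=1$. It is $1/3$ for $w=2$ and $1/7$ for $w=3$. All proofs are in Appendix A.

## 5 ESTIMATION

Under (A4), the set $\{j:H_{ij}\ne\emptyset\}$ contains all in-neighbours of $i$. It is fixed but unknown. We estimate the indicator that $j$ belongs to it, without using $Z_j$.

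Let $H[T]=\{e\in H:e\subseteq T\}$. The family $H_{ij}[T]$ depends on neither $Z_i$ nor $Z_j$. It is observed whenever $Z_i=1$, because each detour that it counts then consists of edges with treated sources.

### 5.1 A MIXTURE REPRESENTATION

Let $H$ be a family of subsets of a finite set. Let $F_H(t)$ be the probability that a random subset, which includes each element independently with probability $t$, contains a member of $H$. By inclusion and exclusion,
$$F_H(t)=\sum_{\emptyset\ne\mathcal E\subseteq H}(-1)^{|\mathcal E|+1}\,t^{|\bigcup\mathcal E|}=:\sum_{l\ge0}f_l(H)\,t^l.\tag{1}$$
We use this polynomial for all $t\ge0$. A subfamily $\mathcal E$ survives in $H[T]$ with probability $p^{|\bigcup\mathcal E|}$, so
$$\mathbb E f_l(H[T])=p^lf_l(H).\tag{2}$$
Hence $F_{H[T]}(1/p)$ is unbiased for $F_H(1)=\mathbb I[H\ne\emptyset]$.

This estimate evaluates an alternating sum outside $[0,1]$, so it could be very large. If $H$ consists of $k$ disjoint sets of size $w$, it is easy to analyse, because $1-F_H(t)=(1-t^w)^k$. The next theorem reduces the general case to this one.

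**Theorem 5.1.** *Let $w\ge1$, and let $H$ be a nonempty finite family of nonempty sets, each of size at most $w$. There is a probability distribution $(a_k)_{k\ge1}$ such that*
$$1-F_H(t)=\sum_{k\ge1}a_k(1-t^w)^k\qquad\text{for }0\le t\le2^{1/w}.$$

For instance, with $w=2$ and $H=\{\{1,2\},\{2,3\}\}$,
$$1-2t^2+t^3=\tfrac12(1-t^2)+\tfrac38(1-t^2)^2+\tfrac1{16}(1-t^2)^3+\cdots.$$

### 5.2 THE DETOUR ESTIMATOR

Choose a truncation level $r\in(0,\infty]$, with $r=\infty$ if $w=0$. Define damping factors
$$s_l=\frac1{\Gamma(1+l/w)}\int_0^re^{-x}x^{l/w}\,dx\quad\text{if }r<\infty,\qquad s_l=1\quad\text{if }r=\infty.$$
The estimator is
$$\hat\tau_r=\frac1n\sum_iY_i\Big[V_i+\frac{Z_i}{p}\sum_{j\ne i}g_{ij}V_j\Big],\qquad g_{ij}=\sum_{l\ge0}s_l\,p^{-l}f_l(H_{ij}[T]).\tag{3}$$
It is computable from the data because $g_{ij}$ is needed only when $Z_i=1$.

**Proposition 5.2.** *Under (A1) and (A2),*
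$$\mathbb E\hat\tau_\infty=\frac1n\sum_i\Big(c_{ii}+\sum_{j:\ j\to i,\ H_{ij}\ne\emptyset}c_{ij}\Big).$$
*Thus $\hat\tau_\infty$ is unbiased for $\tau$ under (A4). Moreover, with $r=\infty$, the statistic*
$$\sum_{i\ne j}\frac{Z_jA_{ij}(Z)}p\Big(1-\frac{Z_ig_{ij}}p\Big)$$
*is unbiased for the number of edges of $G$ that have no $w$-detour.*

*Remark* 5.3. Two cases have closed forms. For $w=0$, we have $g_{ij}=\mathbb I[i\to j]$, so a treated unit uses its out-neighbours as instruments. For $w=1$ and $r=\infty$, we have $g_{ij}=1$ if $i\to j$, and $g_{ij}=1-(-q/p)^{X_{ij}}$ otherwise. Here $X_{ij}$ counts the treated units that are adjacent to $i$ and point to $j$.

### 5.3 RISK BOUNDS

**Theorem 5.4.** *Assume (A1)–(A4), and put $n_*=n/\Delta^{4w+4}$.*

*(a) For every $p$, $\ \mathbb E(\hat\tau_\infty-\tau)^2\le C(p,w,\Delta)/n$.*

*(b) If $p^w\ge1/2$, then $\mathbb E(\hat\tau_\infty-\tau)^2\le32\kappa^{-4}/n_*$.*

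*(c) If $p^w<1/2$, $n_*>1$ and $r=\alpha\log n_*$, then*
$$\mathbb E(\hat\tau_r-\tau)^2\le44\kappa^{-4}(1+r)^2\,n_*^{-\alpha}.$$

*Remark* 5.5. By (a), the rate is $1/n$ for every $p$ when $w$ and $\Delta$ are fixed. The slower exponents in Theorem 4.2 arise when degrees may grow, even polylogarithmically.

## 6 LOWER BOUND

Detours are only one way to use the data. An estimator could also use incomplete paths, degrees, or nonlinear functions of the outcomes. None of these improves the exponent.

**Theorem 6.1.** *Fix $p$. There are $c>0$ and $n_0$, depending only on $p$, with the following property. If $n\ge n_0$, $\ p/\log n\le p^w<1/2$ and $\Delta\ge(\log n)^{C_p}$, then*
$$R_n(w,\Delta)\ge\frac{c}{(1+\alpha\log n)^2}\,\big(n\log^2n\big)^{-\alpha}.$$
*This holds even if every edge of $G$ lies on a directed cycle of length at most $w+2$ and the untreated network $A(\vec0)$ is known.*

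In the construction, a source is joined to its targets by an unknown number of disjoint detours. These are hidden among many decoy cycles, so that a detour with an untreated interior unit is almost indistinguishable from pieces of decoys. The experiment then reveals little more than a binomial thinning of the number of detours.

*Remark* 6.2. Dropping (A4) enlarges the class of populations. So for $\Delta\ge(\log n)^{C_p}$, assumptions (A1)–(A3) alone admit no uniformly consistent estimator.

## 7 CONCLUSION

Under source dependent edges and linear additive outcomes, short cycles can replace outside knowledge of the network. A single experiment gives an unbiased estimate of the spillover carried by edges with short detours, and an unbiased count of the remaining edges. In the degree range of Theorem 4.2, the probability $p^w$ of treating a whole interior determines both the minimax exponent and the threshold for consistency.

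The results are theoretical and concern Bernoulli designs. They do not cover edges that depend on both endpoints, since $H_{ij}[T]$ would then depend on $Z_j$. We have not optimized the factor $\Delta^{4w+4}$. Direct computation of $g_{ij}$ takes time exponential in the size of a local neighbourhood, although the total cost is linear in $n$ for fixed $w$ and $\Delta$.

# A PROOFS

## A.1 THE MIXTURE REPRESENTATION

**Proof of Theorem 5.1.** Write $Q_J=1-F_J$. For an integer $m\ge0$, let $\mathcal C_m$ be the set of finite nonnegative combinations of polynomials $t^lQ_J(t)$. Here $0\le l\le m$, and $J$ is any finite family of sets of size at most $w$. We allow $J=\emptyset$, for which $Q_J=1$, and $\emptyset\in J$, for which $Q_J=0$. Every element of $\mathcal C_m$ is nonnegative on $[0,1]$.

We first show that
$$-tQ_J'(t)\in\mathcal C_w.\tag{4}$$
Let $S$ include each element independently with probability $t$. Differentiating the product measure gives the Margulis–Russo formula
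$$-tQ_J'(t)=\sum_v\mathbb P\big(S\text{ contains a member of }J\text{, and }S\setminus\{v\}\text{ does not}\big).$$
Order $J$, and split the event for $v$ according to the first member $e$ contained in $S$. Necessarily $v\in e$. The part corresponding to $e$ is the event that $e\subseteq S$ and that $S$ contains no member which precedes $e$ or omits $v$. Its probability is $t^{|e|}Q_{J'}(t)$, where
$$J'=\{e'\setminus e:\ e'\in J,\ e'\text{ precedes }e\text{ or }v\notin e'\}.$$
This proves (4).

For $l\le m$,
$$\Big(m-t\frac d{dt}\Big)\big(t^lQ_J\big)=(m-l)t^lQ_J+t^l(-tQ_J').$$
By (4), the operator $m-t\,d/dt$ therefore maps $\mathcal C_m$ into $\mathcal C_{m+w}$.

Now set $u=t^w$, $\phi(u)=Q_H(u^{1/w})$ and $\psi_k(t)=(-wu)^k\phi^{(k)}(u)$. Since $t\,d/dt=wu\,d/du$,
$$\psi_{k+1}=\Big(kw-t\frac d{dt}\Big)\psi_k,\qquad\psi_0=Q_H\in\mathcal C_0.$$
By induction $\psi_k\in\mathcal C_{kw}$. Evaluating at $t=1$ gives $a_k:=(-1)^k\phi^{(k)}(1)/k!\ge0$.

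The function $\phi$ is analytic in the disc $|u-1|<1$, so $\phi(u)=\sum_{k\geq 0}a_k(1-u)^k$ there. Since $H\ne\emptyset$, we have $a_0=Q_H(1)=0$. Since $\emptyset\notin H$, letting $u\downarrow0$ gives $\sum_ka_k=Q_H(0)=1$. The series thus converges uniformly on $[0,2]$, and the identity extends to the endpoints by continuity. ∎

For $w\ge1$, define
$$B_H(x)=\sum_{l\geq 0}f_l(H)\frac{x^{l/w}}{\Gamma(1+l/w)}.$$

**Lemma A.1.** *Let $w\geq1$, and let $H$ be any finite family of sets of size at most $w$. Then $|1-F_H(t)|\le1$ for $0\le t\le2^{1/w}$, and $|1-B_H(x)|\le e^{x/2}$ for $x\ge0$.*

*Proof.* If $H=\emptyset$, then $F_H=B_H=0$. If $\emptyset\in H$, then $F_H=B_H=1$. In all other cases Theorem 5.1 applies, and it gives the first bound at once.

For the second bound, use the Laguerre polynomials $L_k(x)=\sum_l\binom kl(-x)^l/l!$. They satisfy $|L_k(x)|\le e^{x/2}$ for $x\ge0$ [Szegő, 1975, (7.21.3)]. Termwise integration gives $\int_0^\infty e^{-x}L_k(ux)\,dx=(1-u)^k$. So for $0<u\le1$, by dominated convergence,
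$$\int_0^\infty e^{-x}\big(1-B_H(ux)\big)\,dx=1-F_H(u^{1/w})=\int_0^\infty e^{-x}\sum_ka_kL_k(ux)\,dx.$$
The continuous functions $1-B_H$ and $\sum_ka_kL_k$ thus have the same Laplace transform on $[1,\infty)$, so they are equal. The bound follows because $(a_k)$ is a probability distribution. ∎

## A.2 BIAS AND VARIANCE

**Proof of Proposition 5.2.** For any function $h$ of the treatments,
$$\mathbb E[V_jh(Z)]=\mathbb E[h(Z)\mid Z_j=1]-\mathbb E[h(Z)\mid Z_j=0].$$
Hence $\mathbb E[Y_iV_i]=c_{ii}$. Switching $z_j$ from $0$ to $1$ changes $Y_i$ by $c_{ij}A_{ij}(1)$, and $g_{ij}$ depends on neither $Z_i$ nor $Z_j$. So for every $r$,
$$\mathbb E\hat\tau_r=\frac1n\sum_i\Big(c_{ii}+\sum_{j:\,j\to i}c_{ij}\,\mathbb Eg_{ij}\Big).\tag{5}$$
When $r=\infty$, (2) gives $\mathbb Eg_{ij}=F_{H_{ij}}(1)=\mathbb I[H_{ij}\ne\emptyset]$. This proves the first claim.

For the second claim, note that $Z_jA_{ij}(Z)=Z_jA_{ij}(1)$, and that $Z_i$, $Z_j$ and $g_{ij}$ are independent. The term for $(i,j)$ therefore has mean $A_{ij}(1)\,\mathbb I[H_{ij}=\emptyset]$. ∎

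**Proof of Theorem 5.4.** Suppose that $|g_{ij}|\le M$ always, where $M\ge1$. Measure distance in $G$ without regard to direction. A ball of radius $k$ has at most $2\Delta^k$ units.

The $i$th summand in (3) depends only on treatments within distance $w+1$ of $i$, and $g_{ij}=0$ for $j$ outside that ball. Its absolute value is therefore at most $2M\Delta^{w+1}/\kappa^2$. Summands at distance greater than $2w+2$ are independent. Hence
$$\operatorname{Var}\hat\tau_r\le\frac{2\Delta^{2w+2}}n\cdot\frac{4M^2\Delta^{2w+2}}{\kappa^4}=\frac{8M^2}{\kappa^4n_*}.\tag{6}$$

(a) The size of $H_{ij}$ is bounded in terms of $w$ and $\Delta$. By (1), $M$ can be chosen to depend only on $p$, $w$ and $\Delta$. The estimator is unbiased, so (6) gives the claim.

(b) If $w=0$, then $g_{ij}\in\{0,1\}$. Otherwise $g_{ij}=F_{H_{ij}[T]}(1/p)$ with $1/p\le2^{1/w}$. By Lemma A.1 we may take $M=2$ in (6).

(c) From the definitions and (2),
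$$g_{ij}=\int_0^re^{-x}B_{H_{ij}[T]}(x/\pi)\,dx,\qquad\mathbb Eg_{ij}=\int_0^re^{-x}B_{H_{ij}}(x)\,dx.$$
For an edge $j\to i$, (A4) gives $\int_0^\infty e^{-x}B_{H_{ij}}(x)\,dx=F_{H_{ij}}(1)=1$. Lemma A.1 then yields
$$|\mathbb Eg_{ij}-1|\le\int_r^\infty e^{-x}(1+e^{x/2})\,dx\le3e^{-r/2}.$$
By (5), the bias is at most $6e^{-r/2}$ in absolute value.

Since $\pi<1/2$, Lemma A.1 also gives
$$|g_{ij}|\le1+\int_0^re^{x(1/(2\pi)-1)}\,dx\le(1+r)e^{r(1/(2\pi)-1)}=:M.$$
Our choice of $r$ means that $n_*=e^{r(1/\pi-1)}$, so $M^2/n_*=(1+r)^2e^{-r}$. Add the squared bias to (6) and use $e^{-r}=n_*^{-\alpha}$. ∎

## A.3 THE LOWER BOUND

Throughout this section, constants $C$ depend only on $p$. Terms $o(1)$ are uniform over the values of $w$ allowed in Theorem 6.1. Put
$$\ell=\log n,\qquad m=\lceil3\ell^2\rceil,\qquad\lambda=\lceil\kappa^{-w}\ell^4\rceil,$$
$$d=wm(4\lambda+1)+1,\qquad K=\Big\lfloor\frac n{2d}\Big\rfloor,\qquad\rho=1-(1-\pi)(1-1/\ell).$$
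Since $p^w\ge p/\ell$, we have $w=O(\log\ell)$ and $\kappa^{-w}\le(\ell/p)^{\log\kappa/\log p}$. Thus $2d\le\ell^{C_p}\le\Delta$ for large $n$. Also $K=n^{1-o(1)}$, $K=o(n)$ and $Km\le n$.

### A.3.1 A Random Population

The population consists of $K$ independent *blocks*, padded with isolated units and labelled uniformly at random. Untreated units have no out-edges, so $A(\vec0)$ is empty.

A block has a *source* $j$, a set $I$ of $d$ *targets*, and a hidden pair $(N,\xi)\in\{0,1,2,\dots\}\times\{-1,1\}$. The law of this pair is chosen later and will satisfy
$$\mathbb P(N>m)\le\ell n^{-3}.\tag{7}$$

A *lane* is a directed path $v_1\to\dots\to v_w$ on new units. It is attached in one of three ways.

- An *$I$-loop* has edges from every target to $v_1$, and from $v_w$ to every target.
- A *$j$-loop* has the edges $j\to v_1$ and $v_w\to j$.
- A *link* has edges from every target to $v_1$, and the edge $v_w\to j$.

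The block has $m$ *bundles* of lanes. Each bundle has independent Poisson($\lambda$) numbers of $I$-loops and $j$-loops. Each of the first $N$ bundles also has one link. If $N\ge1$, we add the edges $j\to i$ for all $i\in I$. The outcomes are
$$Y_i(z)=\xi\big(1-\mathbb I[N\ge1]\,z_j\big)\quad\text{for }i\in I,$$
and zero for all other units.

If some block has $N>m$, or some bundle has more than $2\lambda$ loops of one kind, we discard the draw and use the empty network with zero outcomes. This has probability at most $\ell n^{-2}+2ne^{-\lambda/3}=o(1)$.

In every other case, each block has at most $2d$ units, and each edge lies on a directed cycle of length at most $w+2$. So (A1)–(A4) always hold. Unless the draw is discarded,
$$\tau=-\frac dn\sum_{b=1}^K\xi_b\,\mathbb I[N_b\ge1].\tag{8}$$

### A.3.2 What the Experiment Reveals

The *pattern* $\omega\in\{0,1\}^w$ of a lane lists the treatments of its units. Let $P(\omega)$ be its probability. In a bundle, the counts of $I$-loops and $j$-loops with each pattern are independent Poisson variables with means $\lambda_\omega=\lambda P(\omega)\ge\ell^4$.

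Consider a link whose pattern $\omega$ is not all ones, and let $s$ be the position of its last zero. We rewire it by changing only out-edges of untreated units, which leaves the observed network unchanged.

- If $s=w$, redirect the last edge to the targets. The link becomes an $I$-loop with pattern $\omega$.
- If $s<w$ and the bundle has a $j$-loop with pattern $\vec0$, exchange the successors of the $s$th units of these two lanes. The lane starting at the targets now ends in an untreated unit; redirect its last edge to the targets. We obtain an $I$-loop with pattern $\omega'=(\omega_1,\dots,\omega_s,0,\dots,0)$ and a $j$-loop with pattern $\omega''=(0,\dots,0,\omega_{s+1},\dots,\omega_w)$.

The *record* of a bundle is formed after this rewiring, where it is possible. It consists of the loop counts by kind and pattern, together with the pattern of the link if one remains. Let $P_0$ and $P_1$ be the laws of the record for a bundle drawn without and with a link.

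**Lemma A.2.** *There is a probability law $P_*$ such that*
$$\mathrm{TV}\big(P_1,\ (1-\rho)P_0+\rho P_*\big)\le2^{w+2}e^{-\ell^2/48}.$$

*Proof.* Call a vector $c$ of loop counts *typical* if each coordinate is within relative distance $1/(4\ell)$ of its mean. By the Poisson Chernoff bound, the atypical vectors have $P_0$-probability $\delta\le2^{w+2}e^{-\ell^2/48}$.

Fix a typical $c$ and condition on a link pattern $\omega\ne\vec1$. The probability of the record "$c$, no link", divided by $P_0(c)$, equals
$$\frac{c^I_\omega}{\lambda_\omega}\quad\text{if }s=w,\qquad\qquad\frac{c^I_{\omega'}}{\lambda_{\omega'}}\cdot\frac{c^j_{\omega''}}{\lambda_{\omega''}}\cdot\frac{\lambda_{\vec0}}{c^j_{\vec0}+1}\quad\text{if }s<w.$$
Both are at least $(1-\frac1{4\ell})^2/(1+\frac1{2\ell})\ge1-1/\ell$. The patterns $\omega\ne\vec1$ have total probability $1-\pi$. Hence
$$P_1-(1-\rho)P_0\,\mathbb I[\text{typical}]$$
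is a nonnegative measure, of mass $\rho+(1-\rho)\delta$. Let $P_*$ be its normalization. The total variation distance in the statement is then at most $\delta$. ∎

For each block define
$$E=\mathbb I[N\ge1]Z_j,\qquad Y=\xi(1-E),\qquad O=(X,E,Y),$$
where, given $N$, the variable $X\sim\mathrm{Bin}(N,\rho)$ is independent of $\xi$ and $Z_j$. Call the block *silent* if $X=E=0$. Let $U$ be the number of silent blocks whose source is treated.

**Lemma A.3.** *There is a randomized map, not depending on the law of $(N,\xi)$, that takes $(O_1,\dots,O_K,U)$ to a data set whose law is within $o(1)$ in total variation of the law of $(Z,Y,A(Z))$.*

*Proof.* We ignore the discard event, at a cost of $o(1)$. The map may be defined arbitrarily when its input or its draws do not fit the size limits.

The observed part of a block, marked with treatments and outcomes, is determined up to isomorphism by the multiset of its records, the treatments of its source and targets, $E$ and $Y$. The data are obtained by adding isolated units with independent treatments and labelling at random.

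Replace $P_1$ by $(1-\rho)P_0+\rho P_*$ in every bundle. There are at most $n$ bundles, so by Lemma A.2 this costs $o(1)$. A block now has $X\sim\mathrm{Bin}(N,\rho)$ records drawn from $P_*$ and $m-X$ drawn from $P_0$. Given $X$, the multiset of records is independent of $(N,\xi,Z_j)$. The treatments of the targets are independent of all these variables.

In a block that is not silent we have $N\ge1$, so $Z_j=E$. Its observed part can therefore be generated from $O$.

In a silent block all records come from $P_0$. The block splits into two halves with no observed edge between them: the targets with their loops, and the source with its loops. The target half can be generated from $Y$. The source half has zero outcomes, and its loop counts are independent of everything else.

Since labels are random, only the multiset of these source halves matters. To generate it, draw one independent set of loop counts for each silent block and treat $U$ of the sources. ∎

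### A.3.3 A Sequence That Thinning Hides

For an absolutely summable sequence $h=(h_k)_{k\geq0}$, let
$$(\mathsf Th)_x=\sum_{k\geq x}h_k\binom kx\rho^x(1-\rho)^{k-x}.$$
Put $\beta=1-1/\ell$ and $\gamma_k=(1-\beta)\beta^k$. The next lemma adapts the generating function method of Polyanskiy et al. [2017].

**Lemma A.4.** *There are a number $r=\alpha\log(n\ell^2)+O(1)$ with $r>0$, and a real sequence $h$, such that*
$$h_0=e^{-r/2},\qquad|h_k|\le4\beta^k,\qquad\sum_k|h_k|\le9(1+r),\qquad|(\mathsf Th)_x|\le\frac4{\sqrt n}(\mathsf T\gamma)_x.$$

*Proof.* Let $D=1-\beta+\beta\rho$ and $r=\frac D{1-D}\log(n\ell^2)$. Since $1-D=(1-1/\ell)^2(1-\pi)$ and $\pi<1/2$, we have $D/(1-D)=\alpha+O(1/\ell)$. This gives the stated size of $r$. Define $h$ by
$$\Phi(\zeta)=\sum_kh_k\zeta^k=(1-\beta\zeta)^2\exp\Big(\frac r2-\frac r{1-\beta\zeta}\Big).$$
Then $h_0=e^{-r/2}$.

We use the fact that $\operatorname{Re}\frac1{1-y}>\frac12$ for $|y|<1$. On $|\zeta|<1/\beta$ it gives $|\Phi|\le4$ and $|\Phi'|\le4+r$. Cauchy's estimate yields $|h_k|\le4\beta^k$. Parseval's identity yields $\sum_kk^2h_k^2\le(4+r)^2$. By Cauchy–Schwarz,
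$$\sum_k|h_k|\le1+2(4+r)\le9(1+r).$$

The generating function of $\mathsf Th$ is $\Phi(1-\rho+\rho\zeta)$. With $\beta'=\beta\rho/D$ we have
$$1-\beta(1-\rho+\rho\zeta)=D(1-\beta'\zeta),\qquad1-\beta'=\frac{1-\beta}D\ge\frac1\ell.$$
So this generating function extends analytically to $|\zeta|<1/\beta'$, where its modulus is at most
$$4\exp\Big(-\frac r2\Big(\frac1D-1\Big)\Big)=\frac4{\ell\sqrt n}.$$
Cauchy's estimate gives $|(\mathsf Th)_x|\le4\beta'^x/(\ell\sqrt n)$. The same substitution shows that $(\mathsf T\gamma)_x=(1-\beta')\beta'^x\ge\beta'^x/\ell$. ∎

### A.3.4 Proof of Theorem 6.1

Take $r$ and $h$ from Lemma A.4, and put $S=9(1+r)$. Let $\varepsilon\in(0,1/6]$ be a constant, to be chosen depending only on $p$.

Let $\nu$ be the probability distribution obtained from $(\gamma+|h|/S)/3$ by placing the remaining mass at $0$. Then $\nu_0\ge1/3$, and $\nu_k\le\beta^k$ for $k\ge1$. Define
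$$\mu=\frac{\varepsilon q}{S}\,h,\qquad q_0=1,\qquad q_k=q\ \ (k\ge1),\qquad\tilde\nu_k=q_k\nu_k.$$
Note that $|\mu_k|\le\tilde\nu_k/2$.

For $\sigma\in\{-1,1\}$, give each block the law
$$\mathbb P_\sigma(N=k,\ \xi=y)=\tfrac12\big(\nu_k+\sigma y\mu_k/q_k\big),\qquad y\in\{-1,1\}.$$
Condition (7) holds because $\sum_{k>m}\beta^k\le\ell e^{-m/\ell}\le\ell n^{-3}$.

*Step 1: the variables $O_b$.* When $E=1$ we have $Y=0$, and the probabilities of these values of $O$ do not depend on $\sigma$. The other values have probabilities
$$\mathbb P_\sigma\big(O=(x,0,y)\big)=\tfrac12\big((\mathsf T\tilde\nu)_x+\sigma y(\mathsf T\mu)_x\big)\ge\frac q{12}(\mathsf T\gamma)_x.\tag{9}$$
Lemma A.4 gives $|(\mathsf T\mu)_x|\le q(\mathsf T\gamma)_x/\sqrt n$. So the $\chi^2$ divergence between the two laws of $O$ is at most $24/n$. By Pinsker's inequality, the two laws of $(O_1,\dots,O_K)$ are within $\sqrt{12K/n}=o(1)$ in total variation.

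*Step 2: the count $U$.* A silent block can have a treated source only if $N=0$. Given that a block is silent and that $Y=y$, its source is therefore treated with probability
$$p_{\sigma y}=\frac{p\,(\nu_0+\sigma y\mu_0)}{(\mathsf T\tilde\nu)_0+\sigma y(\mathsf T\mu)_0}.$$
This depends only on the sign $\sigma y$. We have $p_\pm\in[p/12,p]$ and $|p_+-p_-|\le C\varepsilon$. Indeed,
$$\mathbb P_\sigma(\text{silent},\,Y=y)\ge\mathbb P_\sigma(N=0,\,\xi=y)\ge\tfrac1{12}\qquad\text{and}\qquad\sum_k|\mu_k|\le\varepsilon.$$

Let $n_y$ be the number of silent blocks with $Y=y$. Given $(O_b)_b$, the count $U$ is a sum of independent $\mathrm{Bin}(n_+,p_\sigma)$ and $\mathrm{Bin}(n_-,p_{-\sigma})$ variables.

Put $\underline n=\min\{n_+,n_-\}$. Under both signs, this sum contains $\underline n$ trials with success probability $p_+$ and $\underline n$ trials with success probability $p_-$. The remaining $|n_+-n_-|$ trials can be coupled so that their totals differ by $|n_+-n_-|\,|p_+-p_-|$ in expectation.

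By unimodality, shifting a $\mathrm{Bin}(\underline n,p_+)$ law by one changes it in total variation by its largest atom, which is at most $C/\sqrt{\underline n}$. The two conditional laws of $U$ are therefore within
$$C\varepsilon\,|n_+-n_-|/\sqrt{\underline n}.$$

Under $\mathbb P_1$, we have $\underline n\ge K/24$ with probability $1-o(1)$. By (9),
$$\mathbb E|n_+-n_-|\le\sqrt K+K|(\mathsf T\mu)_0|\le2\sqrt K.$$
Together with Step 1, this shows that the two laws of $(O_1,\dots,O_K,U)$ are within $C\varepsilon+o(1)$. Choose $\varepsilon$ so that $C\varepsilon\le1/4$. By Lemma A.3, the two laws of the data are within $1/4+o(1)$ in total variation.

*Step 3: separation.* The right side of (8) has mean $\sigma\theta$, where
$$\theta=\frac{dK}n\cdot\frac\varepsilon S\Big(h_0-\sum_{k\ge0}h_k\Big).$$
Its standard deviation is at most $K^{-1/2}$. We have $dK/n\to1/2$ and
$$\Big|\sum_kh_k\Big|=\Big|\sum_x(\mathsf Th)_x\Big|\le\frac4{\sqrt n}.$$

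Since $p$ is fixed and $w$ is an integer with $p^w<1/2$, the exponent $\alpha$ is at most some $\alpha_0(p)<1$. Hence $h_0/S\ge n^{-\alpha_0/2-o(1)}$, which dominates both $n^{-1/2}$ and $K^{-1/2}$. For large $n$, it follows that
$$\theta\ge\frac{\varepsilon e^{-r/2}}{3S}\qquad\text{and}\qquad\mathbb P_\sigma(\sigma\tau\ge\theta/2)=1-o(1).$$

For any estimator, Step 2 gives
$$\mathbb P_1(\hat\tau\le0)+\mathbb P_{-1}(\hat\tau>0)\ge3/4-o(1).$$
Its mean squared error, averaged over the two priors, is thus at least $(3/8-o(1))\theta^2/4$. This is at least a constant multiple of $e^{-r}/(1+r)^2$. Substituting $r=\alpha\log(n\ell^2)+O(1)$ completes the proof. ∎

## A.4 THE MINIMAX RATE

**Proof of Theorem 4.2.** First, $R_n(w,\Delta)\ge q/n$ always. To see this, take the empty network, $b_i=0$, and independent uniform signs $c_{ii}$. The signs of the untreated units are not observed, so the Bayes risk is $q/n$.

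(a) If $p^w\log n\to\infty$, then $w=O(\log\log n)$ and $\alpha\log n\to\infty$. The condition on $\Delta$ gives $n_*=n^{1-o(1)}$.

When $p^w\ge1/2$, Theorem 5.4(b) and the bound $q/n$ give $R_n=n^{-1+o(1)}$. When $p^w<1/2$, Theorems 5.4(c) and 6.1 give
$$\log(1/R_n)=(1+o(1))\,\alpha\log n+O\big(1+\log(1+\alpha\log n)\big).$$
The last term is $o(\alpha\log n)$, which proves (a).

(b) Let $w_*$ be the least integer with $p^{w_*}\le1/\log n$, and put $w'=\min\{w,w_*\}$. Then $p/\log n\le p^{w'}=O(1/\log n)$. A $w'$-detour is also a $w$-detour, so $R_n(w,\Delta)\ge R_n(w',\Delta)$. Theorem 6.1 bounds the right side below by a positive constant.

Finally, if $p^w\log n$ does not tend to infinity, the argument for (b) applies along a subsequence. This proves the last assertion. ∎
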